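# Accelerating Games with Two Cocoercivity Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of stochastic variance reduced extragradient (SVRE) gives each player its own cocoercivity constant and yields the complexity $n+\kappa$, where $\kappa$ is the condition number. We ask whether it matters that the two constants differ. For zero-sum games, their ratio $r\ge1$ governs the exponent of $\kappa$. If $r=1$, the rate of SVRE is optimal. If $r>1$, quadratic games can be solved at the accelerated rate $n+\sqrt{n\kappa}$ of convex minimization, but nonlinear games cannot. Their optimal batch complexity is $\kappa^{1/2+\Theta(1/r)}$. The class is defined by a pointwise condition on the Jacobian, and yet it is polynomially harder than all of its linearizations.

## 1 Introduction

Minimizing an average of $n$ smooth convex functions with condition number $\kappa$ takes about $n+\sqrt{n\kappa}$ gradient computations. For games, Chavdarova et al. (2019) obtained $n+\kappa$ with SVRE. Their definition of cocoercivity involves a constant $\ell_\theta$ for the generator and a constant $\ell_\varphi$ for the discriminator, which they use to choose two step sizes.

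This definition contains more information than the step sizes use. It makes the game monotone when the players are weighted by $(\ell_\theta,\ell_\varphi)$, while strong monotonicity is assumed for equal weights. A bilinear game is monotone for only one ratio of weights, so unequal constants exclude pure rotations. This raises a question: *does $\ell_\theta\ne\ell_\varphi$ make a game as easy as a minimization problem?*

We answer it for zero-sum games. Writing $r$ for the ratio of the larger constant to the smaller:

1. We show that the answer is no for every $r$. Nonlinearity costs a polynomial factor (§2.2).
2. We show that the answer is yes if one player's curvature does not depend on its opponent, and we determine the complexity of quadratic games up to logarithms (§3.1).
3. We give a method for all nonlinear games whose excess exponent matches the lower bound up to an absolute constant (§3.2).

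| Games | Lower bound | Upper bound |
|---|---|---|
| all, $r=1$ | $\kappa$ | $\kappa$ (SVRE) |
| quadratic | $\min\{\kappa,\frac{r+1}{r-1}\sqrt{n\kappa}\}$ | the same |
| all, fixed $r>1$ | $\sqrt{n\kappa}\,(\kappa/n)^{\frac1{2(r+1)}-o(1)}$ | $\min\{\kappa,\ \sqrt{n\kappa}\,\kappa^{150/r}\}$ |

*Table 1: Oracle calls for $\kappa\gg n$, omitting logarithms. The lower bounds are for zero-respecting methods. To our knowledge, the best earlier upper bound in each row is $\kappa$.*

## 2 Games with Two Constants and Nonlinearity in Games

### 2.1 Formulation

We consider $\min_\theta\max_\varphi \mathcal L(\theta,\varphi)$ over Euclidean spaces, with $\mathcal L=\frac1n\sum_i\mathcal L_i$. We write $\omega=(\theta,\varphi)$ and $F_i=(F_i^\theta,F_i^\varphi)=(\nabla_\theta\mathcal L_i,-\nabla_\varphi\mathcal L_i)$. The following assumption applies Definition 3 of Chavdarova et al. to each $F_i$, with constants independent of $i$.

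**Assumption 1.** The average of the $F_i$ is $\mu$-strongly monotone, and for all $i,\omega,\omega'$,
$$\|F_i(\omega)-F_i(\omega')\|^2\le \ell_\theta\langle F_i^\theta(\omega)-F_i^\theta(\omega'),\theta-\theta'\rangle+\ell_\varphi\langle F_i^\varphi(\omega)-F_i^\varphi(\omega'),\varphi-\varphi'\rangle. \tag{1}$$

Let $\omega^*$ be the equilibrium and $\ell_{\min}=\min\{\ell_\theta,\ell_\varphi\}$. Set
$$\ell=\ell_\theta+\ell_\varphi,\qquad \kappa=\frac\ell\mu,\qquad K=\frac{2\sqrt r}{r-1},\qquad S=\sqrt{1+K^2}=\frac{r+1}{r-1}.$$

An oracle call returns the value and gradient of one $\mathcal L_i$. To *solve* the game is to reach $\mathbb E\|\omega-\omega^*\|^2\le\epsilon\|\omega_0-\omega^*\|^2$. The notation $\tilde O$ hides an absolute constant and a fixed power of $\ln(2n\kappa)$. Upper bounds count calls in expectation.

A method is *zero-respecting* (Carmon et al., 2020) if it starts at $0$ and its queries and output use only coordinates in which some earlier gradient was nonzero. This allows random and adaptive sampling, momentum, extrapolation, line searches, and different rules for the two players. It covers SVRE and all the methods below.

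Write $A=\nabla^2_{\theta\theta}\mathcal L$, $B=\nabla^2_{\theta\varphi}\mathcal L$, $D=-\nabla^2_{\varphi\varphi}\mathcal L$, and $A[u]=u^\top Au$.

**Definition 1.** A game has *coupling at most $K$* if, almost everywhere, $A,D\succeq0$ and
$$|u^\top Bv|\le K\sqrt{A[u]\,D[v]}\qquad\text{for all }u,v.$$

Assumption 1 implies this bound (Lemma 1). The norm of $B$ can still be of order $\ell$, so the players need not interact weakly.

**Definition 2.** Let $h=\mathcal L(\cdot,\varphi_0)$. A game has *distortion at most $\rho=\rho_2/\rho_1$* if $\mathcal L(\cdot,\varphi)-\rho_1h$ and $\rho_2h-\mathcal L(\cdot,\varphi)$ are convex for every $\varphi$.

Quadratic games and bilinearly coupled games have distortion $1$.

### 2.2 Nonlinearity Breaks Acceleration

**Theorem 1 (Nonlinearity has a polynomial cost).** *Let $r>1$ and $0<a<\frac1{r+1}$. There is a constant $C=C(r,a)$ with the following property. Take any constants $\ell_\theta,\ell_\varphi$ of ratio $r$, any $\mu,n,T$, and any $\rho$ with $C\le\rho\le(\kappa/n)^a$. Then some game satisfying Assumption 1 has $\omega^*\ne0$, has $\mathcal L(\cdot,0)$ quadratic, has distortion at most $\rho$, and forces every zero-respecting method making $T$ calls to output a point with*
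$$\|\omega-\omega^*\|^2\ge\tfrac14\exp\Big(-\frac{CT}{\sqrt{\rho n\kappa}}\Big)\|\omega^*\|^2 .$$

Taking $\rho=(\kappa/n)^a$ gives the last lower bound of Table 1. For example, if $n=1$ and $r=2$, nonlinear games require $\kappa^{2/3-o(1)}$ calls, whereas quadratic games require only $\tilde O(\sqrt\kappa)$.

*Proof sketch.* Full proofs are in Appendix B. The first player owns a chain of springs, divided into cells of length $m\approx\sqrt\rho$. In each cell, the opponent can switch on a stiff link between the two ends. At equilibrium these links carry the solution across about $\sqrt{\kappa/n}$ cells. Operating a switch requires $m$ further coordinates, so a method needs $m$ calls to cross each cell.

The link has the form $|s|^{2-q}\tau^q$, where $s$ is its stretch and $\tau$ is the switch. Its coupling is smaller than $K$ exactly when $q<2/(r+1)$. This is how $r$ enters the exponent.

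## 3 Recovering Acceleration with Best Responses

We minimize $P(\theta)=\max_\varphi\mathcal L(\theta,\varphi)$. Computing a best response is a convex minimization problem and costs $\tilde O(n+\sqrt{n\kappa})$. The task is to use few of them.

### 3.1 Games with Bounded Distortion

The coupling bound places the Hessian of $P$ between $A$ and $S^2A$. The loss against a frozen opponent is therefore a preconditioner for $P$.

**Theorem 2.** *Suppose Assumption 1 holds with $r>1$, and the distortion is at most $\rho$ with $\rho_1,\rho_2$ known. Then the game can be solved with*
$$\tilde O\big(S^2\rho\,(n+\sqrt{n\kappa})\big)\ln\tfrac2\epsilon$$
*calls. If $\mathcal L(\cdot,\varphi_0)$ is quadratic, the factor $S^2\rho$ improves to $S\sqrt\rho$.*

The first bound covers games $f(\theta)+\theta^\top M\varphi-g(\varphi)$, the form considered in Proposition 2 of Chavdarova et al. In the second bound, the factor $\sqrt\rho$ is optimal throughout the range of Theorem 1. The factor $S$ is also optimal, until the rate of SVRE takes over.

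**Proposition 1.** *Let $1\le r\le3$ and $\kappa\ge96n$. For every $T$, some quadratic game satisfying Assumption 1 forces every zero-respecting method making $T$ calls to have*
$$\|\omega-\omega^*\|^2\ge\tfrac14\exp\Big(-\frac{CT}{\min\{\kappa,S\sqrt{n\kappa}\}}\Big)\|\omega^*\|^2>0,$$
*where $C$ is an absolute constant.*

For $r>3$ we have $S<2$, and the lower bound for minimization applies (Lan and Zhou, 2018).

### 3.2 RBR: Recursive Best Responses

Without a distortion bound, the opponent may cancel most of the gain promised by a best response. We limit this cancellation by first taking a proximal step. That step is a better conditioned game, which we solve recursively.

**Algorithm 1: One round of RBR.**

> **Input:** a game with strong convexity and concavity moduli $(m_\theta,m_\varphi)$, a point $\theta_0$, and $R\ge2$. Put $N=9R^{1/6}\kappa^{25/r}$.
>
> 1. Compute the equilibrium $(\theta',\varphi')$ of $\mathcal L+\frac{Rm_\theta}2\|\theta-\theta_0\|^2$. Use RBR with the players exchanged, or SVRE if both moduli have reached $\ell/n$.
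> 2. Compute $\theta''=\arg\min\mathcal L(\cdot,\varphi')$.
> 3. Return the point with the smallest $P$ among $\theta'$ and $\theta'+2^{-i}(\theta''-\theta')$, for $0\le i\le\lceil\log_2(N\sqrt R)\rceil$.

**Theorem 3.** *Every game satisfying Assumption 1 can be solved with*
$$\tilde O\big(n+\sqrt{n\kappa}\;\kappa^{150/r}\big)\ln\tfrac2\epsilon$$
*calls.*

Let $e(r)$ be the infimum of the exponents $e$ for which a zero-respecting method solves all games with $n=1$ in $O(\kappa^e\ln\frac2\epsilon)$ calls. Then $e(1)=1$, and for $r>1$,
$$\frac12+\frac1{2(r+1)}\ \le\ e(r)\ \le\ \min\Big\{1,\ \frac12+\frac{150}r\Big\}.$$
The corresponding exponent for quadratic games is $\frac12$ for every $r>1$.

## 4 Related work

Weighted monotonicity goes back to Rosen (1965). We know of no complexity result that exploits monotonicity for two weightings at once. Variance reduction gives $n+\kappa$ under cocoercivity (Chavdarova et al., 2019; Beznosikov et al., 2023) and $n+\sqrt n\,\kappa$ under Lipschitz continuity (Alacaoglu and Malitsky, 2022).

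Faster rates are known when the interaction has small Euclidean norm (Wang and Li, 2020; Jin et al., 2022), or when the operator is supplied as a gradient plus a small monotone part (Lee et al., 2026). For $n=1$, these rates are linear in $\kappa$ when $\|B\|$ is of order $\ell$. Azizian et al. (2020) obtain local acceleration from the spectrum of the Jacobian. Theorem 1 shows that an analysis of linearized games cannot give the global complexity of our class. Gaps between quadratic and nonlinear problems were known for the heavy-ball method (Lessard et al., 2016) and under relative smoothness (Dragomir et al., 2022).

Our proofs use several earlier ideas. The chains descend from Nesterov (2004), and the use of $n$ copies follows Lan and Zhou (2018). Proposition 1 adapts the quadratic constructions of Ibrahim et al. (2020) and Zhang et al. (2022). Zhang et al. (2021) inserted dual chains between primal variables in the nonconvex setting. Theorem 2 combines Schur complement preconditioning (Benzi et al., 2005) with relative smoothness (Lu et al., 2018). Nested proximal steps for the two players appear in Lin et al. (2020). The new ingredients are the convex-concave switch of Lemma 3 and the progress estimate of Lemma 4.

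## 5 Discussion

Unequal cocoercivity constants give full acceleration on quadratic games. On nonlinear games they leave an excess exponent of order $1/r$, because one player can hide the other's curvature.

The exact value of $e(r)$ remains open. In particular, Theorem 3 improves on SVRE only for large $r$. Our upper bounds use the zero-sum structure and, unlike SVRE, require knowledge of $\mu$. We have not tested the methods experimentally.

## References

- A. Alacaoglu and Y. Malitsky. Stochastic variance reduction for variational inequality methods. *COLT*, 2022.
- W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel. Accelerating smooth games by manipulating spectral shapes. *AISTATS*, 2020.
- M. Benzi, G. Golub, and J. Liesen. Numerical solution of saddle point problems. *Acta Numerica*, 2005.
- A. Beznosikov, E. Gorbunov, H. Berard, and N. Loizou. Stochastic gradient descent-ascent: unified theory and new efficient methods. *AISTATS*, 2023.
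- Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- T. Chavdarova, G. Gidel, F. Fleuret, and S. Lacoste-Julien. Reducing noise in GAN training with variance reduced extragradient. *NeurIPS*, 2019.
- A. d'Aspremont, D. Scieur, and A. Taylor. Acceleration methods. *Found. Trends Optim.*, 2021.
- R.-A. Dragomir, A. Taylor, A. d'Aspremont, and J. Bolte. Optimal complexity and certification of Bregman first-order methods. *Math. Program.*, 2022.
- A. Ibrahim, W. Azizian, G. Gidel, and I. Mitliagkas. Linear lower bounds and conditioning of differentiable games. *ICML*, 2020.
- Y. Jin, A. Sidford, and K. Tian. Sharper rates for separable minimax and finite sum optimization via primal-dual extragradient methods. *COLT*, 2022.
- G. Lan, Z. Li, and Y. Zhou. A unified variance-reduced accelerated gradient method for convex optimization. *NeurIPS*, 2019.
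- G. Lan and Y. Zhou. An optimal randomized incremental gradient method. *Math. Program.*, 2018.
- J. Lee, E. Ryu, and C. Yun. Nesterov acceleration with operator decomposition. arXiv:2604.11105, 2026.
- L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.
- T. Lin, C. Jin, and M. Jordan. Near-optimal algorithms for minimax optimization. *COLT*, 2020.
- H. Lu, R. Freund, and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.*, 2018.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- J. Rosen. Existence and uniqueness of equilibrium points for concave $N$-person games. *Econometrica*, 1965.
- Y. Wang and J. Li. Improved algorithms for convex-concave minimax optimization. *NeurIPS*, 2020.
- J. Zhang, M. Hong, and S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. *Math. Program.*, 2022.
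- S. Zhang, J. Yang, C. Guzmán, N. Kiyavash, and N. He. The complexity of nonconvex-strongly-concave minimax optimization. *UAI*, 2021.

## A Definitions and Lemmas

### A.1 Coupling and cocoercivity

By Cauchy–Schwarz, coupling at most $K$ is preserved by sums and averages, and hence by mollification. It is also preserved by linear substitutions in each player's variables.

**Lemma 1.**

*(i) Inequality (1) implies that $\mathcal L_i$ has coupling at most $K$ and that $F_i$ is $\ell$-cocoercive, meaning that (1) holds with both constants replaced by $\ell$.*

*(ii) Conversely, suppose a game has a $\Lambda$-Lipschitz gradient and coupling at most $K'<K$. Then it satisfies (1) whenever $2\Lambda(1+K'^2)\le(1-K'/K)\ell_{\min}$.*

*Proof.* Inequality (1) makes $F_i$ Lipschitz. For a Lipschitz operator, (1) is equivalent to the almost-everywhere inequality
$$\|Au+Bv\|^2+\|Dv-B^\top u\|^2\le\ell_\theta A[u]+\ell_\varphi D[v]+(\ell_\theta-\ell_\varphi)u^\top Bv. \tag{2}$$
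One direction follows by differentiation. The other follows by integration along segments, Jensen's inequality and continuity.

The right side of (2) is nonnegative for all $u,v$ exactly when the coupling is at most $K$. This condition is symmetric in $\ell_\theta,\ell_\varphi$. Adding the same form with the constants exchanged bounds (2) by $\ell(A[u]+D[v])$, which proves (i).

With coupling at most $K'$, the right side of (2) is at least
$$(1-K'/K)\,\ell_{\min}\,(A[u]+D[v]). \tag{3}$$
We also have $\|Au\|^2\le\Lambda A[u]$ and $\|Bv\|^2\le K'^2\Lambda D[v]$, and likewise for the other player. The left side is thus at most $2\Lambda(1+K'^2)(A[u]+D[v])$. ∎

### A.2 From one chain to a finite sum

**Lemma 2.** *Let $\mathcal L^0$ be a game on square-summable sequences, with a Lipschitz, $\delta$-strongly monotone operator and equilibrium $\bar\omega\ne0$. Suppose that:*

- *$\gamma\mathcal L^0$ satisfies (1), and $\delta=n\mu/\gamma$;*
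- *at points supported on indices $<k$, the gradient is supported on indices $<k+b$, for every $k\ge0$;*
- *the part of $\bar\omega$ on indices $\ge bt$ has squared norm at least $\frac12e^{-ct}\|\bar\omega\|^2$, for every integer $t\ge0$.*

*Then for every $T$ there is a finite-dimensional game satisfying Assumption 1 on which $T$ zero-respecting calls leave a squared error of at least $\frac14e^{-cT/n}\|\omega^*\|^2>0$.*

*Proof.* Take $n$ blocks of variables and put $\mathcal L_i=\gamma\mathcal L^0(\omega^{(i)})$. The average is $\mu$-strongly monotone. After $T_i$ calls to $\mathcal L_i$, block $i$ is supported on indices $<bT_i$. By Jensen's inequality, the relative squared error is at least $\frac1{2n}\sum_ie^{-cT_i}\ge\frac12e^{-cT/n}$.

Now restrict each block to its first $d$ indices. Assumption 1 and the support property persist. By strong monotonicity and Lipschitz continuity, the distance from the restricted equilibrium to $\bar\omega$ is at most a fixed multiple of the distance from $\bar\omega$ to the subspace. This tends to zero, so a large $d$ suffices. ∎

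### A.3 Solving subproblems

A *halving* takes any starting point and halves its root mean square distance to the solution. We use two published results.

- **(S1)** For an $m$-strongly monotone average of $n$ operators that are $\ell$-cocoercive, a halving costs $\tilde O(n+\ell/m)$ (Chavdarova et al., 2019, Theorem 2; Beznosikov et al., 2023).
- **(S2)** For an $m$-strongly convex average of $n$ convex $\ell$-smooth functions, a halving costs $\tilde O(n+\sqrt{n\ell/m})$ (Lan et al., 2019).

We analyze the outer methods with exact subproblem solutions. The following argument transfers the analysis to inexact ones.

Normalize $\mu=1$ and put $Z=2n\kappa$. Each outer method has a state $w$ and a potential $\Phi$, which an exact round multiplies by at most $1-1/N'$ for some $N'\le Z^{O(1)}$. Append to the state an estimate of the best response to $\theta$, recomputed at the end of each round, and add its squared error to $\Phi$. All the potentials below vanish at the solution $w^*$ and satisfy
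$$\Phi(w)\ge Z^{-O(1)}\|w-w^*\|^2,\qquad |\Phi(w)-\Phi(w')|\le Z^{O(1)}\|w-w'\|\big(\|w-w^*\|+\|w'-w^*\|\big).$$

A round solves $O(\ln Z)$ strongly monotone subproblems. Their solutions are $Z^{O(1)}$-Lipschitz in their data, and coincide with the equilibrium strategies when $w=w^*$. Start each solver at the current strategies and perform $O(\ln Z)$ halvings. All root mean square errors are then at most $Z^{-c}\|w-w^*\|$, for any prescribed constant $c$.

A value of $P$ is estimated by evaluating $\mathcal L$ at an approximate best response. Its error is at most $Z^{O(1)}$ times the squared error of that response. Choosing the smallest estimate loses at most the sum of these errors.

For $c$ large, an inexact round therefore multiplies $\mathbb E\Phi$ by at most $1-1/(2N')$. Consequently $O(N'\ln Z)$ rounds form a halving.

## B Proof of Theorems

### B.1 Proof of Theorem 1

Put $q=2a\in(0,1)$, $p=2-q$, and $K_q^2=(1-q)^{-2}-1$. Since $1-q>1/S$, we have $K_q<K$. Fix an integer $m\ge2$, and put $H=m^2$ and $\eta=H^{-1/q}$. Constants in this proof depend only on $r$ and $a$.

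**The switch.** The minimizing player owns $y\in\mathbb R^m$, and the maximizing player owns $(\tau,z)\in\mathbb R\times\mathbb R^{m-1}$. Let
$$X=(y,\tau,z),\qquad \nu=\|X\|,\qquad s=\langle e,y\rangle,\qquad e=m^{-1/2}(1,\dots,1).$$
Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,\frac15]$ and to $1$ on $[\frac3{10},\infty)$. Define
$$\psi(s,\tau)=\int_0^{|s|}\min\{Hx,\ x^{p-1}\tau^q\}\,dx\quad(\tau>0),\qquad \Omega(X)=(\nu-2\tau)_+^2,$$
$$\Gamma(X)=\tfrac{C_2}2\|y\|^2-C_1\Omega(X)+\chi(\tau/\nu)\,\psi(s,\tau).$$
The last term is understood to be zero for $\tau\le\nu/5$. The function $\Gamma$ is positively $2$-homogeneous and even in $y$.

**Lemma 3.** *There are $C_1,C_2,C$, independent of $m$, such that $\Gamma$ has a Lipschitz gradient and coupling at most $K_q$, and almost everywhere*
$$\nabla^2_{yy}\Gamma\succeq I,\qquad |\nabla^2\Gamma[(u,v)]|\le C\|(u,v)\|^2+H\langle e,u\rangle^2. \tag{4}$$

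*Proof.* On $\tau>0$, the derivatives
$$\psi_s=\operatorname{sign}(s)\min\{H|s|,|s|^{p-1}\tau^q\},\qquad \psi_\tau=\tfrac qp\,\tau^{q-1}\big(|s|^p-(\eta\tau)^p\big)_+$$
are locally Lipschitz. If $|s|\le\eta\tau$, then $\psi=Hs^2/2$. If $|s|>\eta\tau$, then
$$\psi_{ss}=(1-q)|s|^{p-2}\tau^q\le H,\qquad |\psi_{s\tau}|=q|s|^{p-1}\tau^{q-1},\qquad -\psi_{\tau\tau}=\tfrac{q(1-q)}p|s|^p\tau^{q-2}+\tfrac qp\eta^p.$$
Since $pq/(1-q)^2=K_q^2$, the function $\psi$ has coupling at most $K_q$.

On $\{\tau\ge\nu/5\}$ we have $|s|\le\nu\le5\tau$. There, uniformly in $m$, $\psi=O(\nu^2)$, $\nabla\psi=O(\nu)$, and $\psi_{s\tau},\psi_{\tau\tau}=O(1)$. The $j$th derivative of $\chi(\tau/\nu)$ is $O(\nu^{-j})$. Hence
$$\nabla^2(\chi\psi)=\chi\psi_{ss}\,ee^\top+E,\qquad \|E\|\le C_3. \tag{5}$$

Next put $f=\nu-2\tau$. Where $f>0$,
$$\nabla^2\Omega=2\nabla f\nabla f^\top+\frac{2f}\nu\Big(I-\frac{XX^\top}{\nu^2}\Big).$$
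As $\|\nabla f\|\le3$ and $f\le3\nu$, we have $0\preceq\nabla^2\Omega\preceq24I$. On the shell $\Sigma=\{\frac15\le\tau/\nu\le\frac3{10}\}$, we have $\langle\nabla f,X/\nu\rangle=f/\nu\ge\frac25$. There the second term controls the component of a vector orthogonal to $X$, and the first term then controls its radial component. Thus $\nabla^2\Omega\succeq c_0I$ on $\Sigma$, for an absolute $c_0>0$.

Take $C_1=C_3/c_0$. Then $M=C_1\nabla^2\Omega-\mathbf 1_\Sigma E$ satisfies $0\preceq M\preceq C_4I$, with $C_4=24C_1+C_3$. Let $I_y$ be the projection on the $y$ variables. We have
$$\nabla^2\Gamma=(C_2I_y-M)+M',$$
where $M'$ equals $0$ for $\tau/\nu<\frac15$, equals $\chi\psi_{ss}ee^\top$ on $\Sigma$, and equals $\nabla^2\psi$ for $\tau/\nu>\frac3{10}$. In each case $M'$ has coupling at most $K_q$.

The blocks of $C_2I_y-M$ satisfy $A\succeq(C_2-C_4)I$ and $D[v]=M[(0,v)]$. Cauchy–Schwarz for $M$ gives $|u^\top Bv|\le\sqrt{C_4}\,\|u\|\sqrt{D[v]}$. Taking $C_2=C_4+1+C_4/K_q^2$ proves the coupling bound and the first part of (4). The second part follows from (5). Finally, $\nabla\Gamma$ is locally Lipschitz away from $0$ and $1$-homogeneous, so it is Lipschitz. ∎

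**The game.** The variables are $(\theta_k)_{k\ge0}$ and $(\varphi_k)_{k\ge1}$. Set $x_k=\theta_k/\sqrt m$ if $m$ divides $k$, and $x_k=\theta_k$ otherwise. For $j\ge0$, let
$$y^j=(x_{jm+i-1}-x_{jm+i})_{i=1}^{m},\qquad \tau_j=\frac{\varphi_{jm+1}}{5\sqrt m},\qquad z^j=(\varphi_{jm+i}-\varphi_{jm+i+1})_{i=1}^{m-1}.$$
For a small $\delta\le\eta^2/50$, define
$$\mathcal L^0=\sum_{j\ge0}\Gamma(y^j,\tau_j,z^j)+\frac\delta2\big(\|\theta\|^2-\|\varphi\|^2\big)-\theta_0 .$$

This game is $\delta$-strongly monotone and has coupling at most $K_q$. The stretch $s_j=\langle e,y^j\rangle$ satisfies $Hs_j^2=(\theta_{jm}-\theta_{(j+1)m})^2$. So (4) bounds the Lipschitz constant of $\nabla\mathcal L^0$ independently of $m$. By Lemma 1(ii), applied to finitely supported vectors and extended by continuity, $\gamma\mathcal L^0$ satisfies (1) with $\gamma=c\ell$ for some $c=c(r,a)>0$.

The slice $\mathcal L^0(\cdot,0)$ is quadratic, because $\Gamma(y,0,0)=(C_2/2-C_1)\|y\|^2$. Let $Q$ be the form $\sum_j\|y^j\|^2+\delta\|\theta\|^2$. The Hessian of this slice lies between $Q$ and $C_2Q$. By (4), the curvature of every slice lies between $Q$ and $CHQ$. The distortion is therefore $O(H)$.

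**Each call reveals one index.** At $0$, the gradient is supported on index $0$. Now take a point supported on indices $\le t$, where $jm\le t<(j+1)m$. Terms before the $j$th involve only indices $\le t$. Terms after it have zero argument and zero gradient.

In the $j$th term, $\varphi_{(j+1)m}=0$. Telescoping gives $|\varphi_{jm+1}|\le\sqrt m\|z^j\|$, so $\tau_j\le\nu/5$ and $\chi\psi$ has zero gradient. The remaining gradients in $y$ and $z$ are scalar multiples of $y^j$ and $z^j$. The gradient in $\tau$ affects only index $jm+1$. Thus $\nabla\mathcal L^0$ is supported on indices $\le t+1$.

**The equilibrium decays slowly.** Let cell $j$ consist of $\theta_{jm},\dots,\theta_{jm+m-1}$ and $\varphi_{jm+1},\dots,\varphi_{jm+m}$. Its payoff is the $j$th copy of $\Gamma$ together with the $\delta$-terms of these variables. Fix $x_{jm}=x$ and $x_{(j+1)m}=x'$. Let $V(x,x')$ be the min-max value of this payoff over the other variables of the cell. The function $V$ is even and $2$-homogeneous.

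For a lower bound on $V$, let the maximizing player choose $\varphi$ constant on the cell, with $\tau=\max\{\|y\|,|s|/\eta\}$. Then $z=0$, $\Omega=0$, and $\chi\psi=Hs^2/2$. The regularization costs this player
$$\tfrac{25}2\delta H\tau^2\le\tfrac14H\eta^2\|y\|^2+\tfrac14Hs^2\le\tfrac14\|y\|^2+\tfrac14Hs^2.$$
Since $Hs^2=m(x-x')^2$, it follows that
$$V(x,x')\ge\tfrac m4(x-x')^2. \tag{6}$$

For an upper bound, interpolate the $x_k$ linearly and use $\Gamma\le\frac{C_2}2\|y\|^2+\frac H2s^2$. For $|x'|\le|x|$, this gives
$$V(x,x')\le Cm\big((x-x')^2+\delta x^2\big). \tag{7}$$

For a given $x_0$, the minimum of $\sum_jV(x_{jm},x_{(j+1)m})$ equals $vx_0^2$ for some $v>0$. The linear term in $\mathcal L^0$ therefore gives $x_0>0$ at equilibrium. The minimizing sequence is unique, and each of its tails is optimal for its own initial value. By homogeneity, $x_{jm}=\lambda^jx_0$ for some $|\lambda|<1$.

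Apply (6) to this sequence, and (7) to the trial sequence $(1-\sqrt\delta)^j$:
$$\frac{m(1-\lambda)}8\le\frac{V(1,\lambda)}{1-\lambda^2}=v\le2Cm\sqrt\delta .$$
Hence $\lambda\ge1-16C\sqrt\delta\ge2^{-1/2}$ for small $\delta$. By uniqueness and positive homogeneity, cell $j$ of the equilibrium is $\lambda^j$ times cell $0$. The fraction of its squared norm on indices $\ge t$ is therefore at least
$$\lambda^{2\lceil t/m\rceil}\ge\tfrac12\exp(-C'\sqrt\delta\,t/m).$$

**Conclusion.** Take $\delta=n\mu/\gamma=n/(c\kappa)\le\rho^{-1/a}/c$ and $m=\lfloor c'\sqrt\rho\rfloor$. For a small constant $c'$, the distortion is at most $\rho$ and $\delta\le H^{-1/a}/50=\eta^2/50$. For $\rho$ above a large constant, $m\ge2$ and $\delta$ is as small as required.

Apply Lemma 2 with $b=1$, noting that $\sqrt\delta/(mn)=O(1/\sqrt{\rho n\kappa})$. Taking copies and restricting coordinates preserve the quadratic slice and the distortion bound. ∎

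### B.2 Proof of Theorem 2

Suppose first that $\mathcal L$ is smooth. At $\theta$ and its best response, $\nabla^2P=A+BD^{-1}B^\top$. The coupling bound gives $BD^{-1}B^\top\preceq K^2A$, so $A\preceq\nabla^2P\preceq S^2A$. Therefore
$$P-\rho_1h\quad\text{and}\quad S^2\rho_2h-P\quad\text{are convex}. \tag{8}$$
In general, mollify $\mathcal L$ with a product kernel, mollify $h$ with its $\theta$-factor, and pass to the limit in (8).

Let $D_h$ be the Bregman divergence of $h$. Under (8), the step
$$\theta^+=\arg\min_{\vartheta}\ \langle\nabla P(\theta),\vartheta\rangle+S^2\rho_2D_h(\vartheta,\theta)$$
satisfies the three-point inequality (Lu et al., 2018)
$$0\le P(\theta^+)-P(\theta^*)\le(S^2\rho_2-\rho_1)D_h(\theta^*,\theta)-S^2\rho_2D_h(\theta^*,\theta^+).$$
It thus multiplies $D_h(\theta^*,\theta)$ by at most $1-1/(S^2\rho)$.

If $h$ is quadratic, (8) says that $P$ has condition number at most $S^2\rho$ in the norm defined by $\nabla^2h$. Run Nesterov's method in this norm, with auxiliary iterate $z$. Each step multiplies $P(\theta)-P(\theta^*)+\frac{\rho_1}2\|z-\theta^*\|^2_{\nabla^2h}$ by at most $1-1/(S\sqrt\rho)$ (d'Aspremont et al., 2021, Chapter 4).

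In both methods, a round needs $O(1)$ best responses, $O(1)$ full gradients, and one minimization of $h$ plus a linear function. The result follows from (S2) and §A.3 when $S\sqrt\rho\le\kappa$. Otherwise it follows from (S1). ∎

### B.3 Proof of Proposition 1

Put
$$\gamma=\ell_{\min}/6\ge\ell/24,\qquad \delta=n\mu/\gamma\le\tfrac14,\qquad \alpha=\max\{\delta,\sqrt\delta/K\},\qquad \beta=\delta/\alpha-\alpha.$$
Since $K\ge\sqrt3$, we have $\alpha\le\sqrt\delta$ and $0\le\beta\le1$. On sequences indexed by $k\ge0$, let $(Ux)_k=(x_{k-1}+x_{k+1})/2$, with $x_{-1}=0$. Take $A=D=\delta I+U^2$ and $B=\beta U$.

In the variable $\zeta=\theta+i\varphi$, the Jacobian is
$$\delta I+U^2-i\beta U=(U-i\delta/\alpha)(U+i\alpha).$$
Choose the linear terms of the game so that its operator is $(U-i\delta/\alpha)\big((U+i\alpha)\zeta-e_0\big)$.

The spectrum of $U$ lies in $[-1,1]$, and $|U|\preceq(\delta I+U^2)/(2\sqrt\delta)$. The coupling is thus at most $\beta/(2\sqrt\delta)\le K/2$. For $|x|\le1$ we have $|\delta+x^2-i\beta x|^2\le3(\delta+x^2)$. So the left side of (2) is at most $3(A[u]+D[v])$. By (3), the game scaled by $\gamma$ satisfies (1).

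The equilibrium $(U+i\alpha)^{-1}e_0$ is a geometric sequence whose ratio has modulus $\sqrt{1+\alpha^2}-\alpha\ge1-\alpha$. Lemma 2 applies with $b=2$ and $c=O(\alpha)$. Finally, $n/\alpha=\min\{\gamma/\mu,K\sqrt{n\gamma/\mu}\}$ and $K\ge S/2$. ∎

### B.4 Proof of Theorem 3

For $r<100$ the claim follows from (S1), so assume $r\ge100$. Every game in the recursion is the original game plus proximal terms. It therefore has coupling at most $K$, has $\|B\|\le\ell$, and has moduli $m_\theta,m_\varphi\ge\mu$. In the next lemma, $\mathcal L$ and $P$ refer to such a game, and $P^*=\min P$.

**Lemma 4.** *An exact round of Algorithm 1 multiplies $P-P^*$ by at most $1-1/(2N)$.*

*Proof.* We may assume that $\mathcal L$ is smooth. Indeed, mollification preserves the hypotheses, and the finitely many candidates and their values converge as it is removed.

Let $E=P(\theta_0)-P^*$. If $P(\theta')-P^*\le E/2$, the candidate $\theta'$ suffices. Otherwise, put $u=\theta''-\theta'$ and
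$$G=\mathcal L(\theta',\varphi')-\mathcal L(\theta'',\varphi'),\qquad \Delta=P(\theta')-\min_{s\in[0,1]}P(\theta'+su).$$
Here $G$ is the promised gain and $\Delta$ is the gain that survives the opponent's reply. Since $\varphi'$ is the best response to $\theta'$, we have $G\ge P(\theta')-P^*\ge\max\{\Delta,E/2\}$.

*Reduction to two dimensions.* Restrict the first player to the segment $[\theta',\theta'']$. Let $\varphi'+v$ be the second player's equilibrium strategy in this restricted game. On $[0,1]^2$, define
$$\Lambda(s,t)=\mathcal L(\theta'+su,\varphi'+tv)-P(\theta').$$
Then
$$\Lambda(0,t)\le0,\qquad \Lambda_t(0,0)=0,\qquad \Lambda(1,0)=-G,\qquad \Lambda(s,1)\ge-\Delta.$$

Strong convexity and concavity give $\|u\|^2\le2G/m_\theta$ and $\|v\|^2\le2\Delta/m_\varphi$. The proximal step gives
$$\tfrac{Rm_\theta}2\|\theta'-\theta_0\|^2\le P(\theta_0)-P(\theta')\le G,\qquad \nabla_\theta\mathcal L(\theta',\varphi')=Rm_\theta(\theta_0-\theta').$$
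Consequently,
$$|\Lambda_s(0,0)|\le\sigma:=2\sqrt R\,G,\qquad |\Lambda_t(s,0)|\le\ell\|u\|\|v\|\le2\kappa G. \tag{9}$$

*A convex transform.* For $0\le\xi\le\sigma$, let
$$g(\xi,t)=\max_{s\in[0,1]}\{-\Lambda(s,t)-\xi s\}.$$
This function is jointly convex, nonnegative, and nonincreasing in $\xi$. The maximizer is a smooth function, strictly decreasing in $\xi$, clipped to $[0,1]$. So $g$ has a Lipschitz gradient, and for each $t$ it is smooth except at two values of $\xi$ at most.

Where the maximizer is interior,
$$g_{\xi\xi}=\frac1{\Lambda_{ss}},\qquad g_{\xi t}=\frac{\Lambda_{st}}{\Lambda_{ss}},\qquad g_{tt}=-\Lambda_{tt}+\frac{\Lambda_{st}^2}{\Lambda_{ss}}.$$
Where it is clipped, $g_{\xi t}=0$. In both cases the coupling bound yields
$$g_{\xi t}^2\le\frac{K^2}{1+K^2}\,g_{\xi\xi}g_{tt}\le\frac4r\,g_{\xi\xi}g_{tt}. \tag{10}$$
By (9), the maximizer at $(\sigma,0)$ is $s=0$. Hence $g_t(\sigma,0)=0$, and convexity gives $g_t(\sigma,t)\ge0$.

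*A differential inequality.* Put $w(\xi)=(\xi/\sigma)^{1/4}$ and $W(t)=\int_0^\sigma g(\xi,t)\,w'(\xi)\,d\xi$. The function $W$ is convex and nonnegative, and it is $C^2$ by dominated convergence. Integration by parts gives
$$-W'=\int_0^\sigma w\,g_{\xi t}\,d\xi-g_t(\sigma,t)\le\int_0^\sigma w\,g_{\xi t}\,d\xi .$$
Since $w^2/w'=4\xi w$, two more integrations by parts give
$$\int_0^\sigma\frac{w^2}{w'}\,g_{\xi\xi}\,d\xi=4\sigma g_\xi(\sigma,t)-5g(\sigma,t)+5W\le5W.$$
By (10) and Cauchy–Schwarz, $W'^2\le\frac{20}rWW''$ wherever $W'<0$.

Let $\beta=r/25\ge4$. Then $(\beta+1)\frac{20}r\le1$, so $W^{-\beta}$ is concave on the initial interval where $W'<0$. After that interval, $W$ is nondecreasing. Therefore
$$W(1)\ge W(0)\Big(1+\beta\frac{|W'(0)|}{W(0)}\Big)^{-1/\beta}. \tag{11}$$

*Conclusion.* We have $W(1)\le\Delta$, and $|W'(0)|\le2\kappa G$ by (9). From $g(\xi,0)\ge(G-\xi)_+$ we obtain
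$$W(0)\ge\int_0^Gw\,d\xi\ge\tfrac12GR^{-1/8}.$$
Substituting in (11), and using $(5\beta)^{1/\beta}\le20^{1/4}$, gives
$$\Delta\ge\tfrac12GR^{-1/8}\big(5\beta\kappa R^{1/8}\big)^{-1/\beta}\ge\frac{2G}N\ge\frac EN .$$

Let $s^*$ minimize $P(\theta'+su)$ on $[0,1]$. As $P\ge\mathcal L(\cdot,\varphi')$, inequality (9) gives $s^*\ge\Delta/\sigma\ge1/(N\sqrt R)$. Thus one of the step sizes in Algorithm 1 lies in $[s^*/2,s^*]$. By convexity, it decreases $P$ by at least $\Delta/2$. ∎

**Cost of the recursion.** Let $T(m,m')$ be the worst cost of a halving when the proximal terms of the two players have total weights in $[m-\mu,2m]$ and $[m'-\mu,2m']$. Such a game has moduli at least $(m,m')$. Put $M(m)=n+\sqrt{n\ell/m}$, and suppose $2\le R\le Z^4$.

Apply Lemma 4, (S2) and §A.3 to each player in turn. This gives
$$T(m,m)\le\Pi\big(T(Rm,m)+M(m)\big),\qquad T(Rm,m)\le\Pi\big(T(Rm,Rm)+M(m)\big),$$
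where $\Pi=C(\ln Z)^CR^{1/6}\kappa^{25/r}$ and $C$ is an absolute constant.

Choose
$$R=\big(2C^2(\ln Z)^{2C}\kappa^{50/r}\big)^6,$$
so that $\Pi^2=\sqrt R/2$. We have $R\le Z^4$ once $Z$ exceeds an absolute constant, and (S1) covers smaller $Z$. It follows that
$$T(m,m)\le\tfrac{\sqrt R}2\big(T(Rm,Rm)+2M(m)\big).$$

Let $m_i=R^i\mu$, and let $I$ be the first index with $m_I\ge\ell/n$. By (S1), $T(m_I,m_I)=\tilde O(n)$, which settles the case $I=0$. For $i<I$, we have $n\le M(m_i)\le2R^{-i/2}\sqrt{n\kappa}$. Unrolling the recursion gives
$$T(\mu,\mu)\le\tilde O(1)\sum_{i<I}\Big(\frac{\sqrt R}2\Big)^{i+1}R^{-i/2}\sqrt{n\kappa}=\tilde O\big(\sqrt{Rn\kappa}\big)=\tilde O\big(\sqrt{n\kappa}\,\kappa^{150/r}\big).$$
Repeating the halving $O(\ln\frac2\epsilon)$ times proves the theorem. ∎
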